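# The computational price of learning-to-learn non-convex piecewise-Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much computation is needed to benefit from task-similarity for a basic class of non-convex piecewise-Lipschitz losses. The class consists of losses that vanish on a convex set, such as the 0-1 loss of a halfspace or of a parameterized dynamic program. With $d$ parameters, one realizable task can be learned with regret $\tilde O(d)$ in polynomial time. When the tasks share a few optima, we meta-learn an initialization with task-averaged regret $M$ in time $2^{\tilde O(d/M)}$. Our main result is that, under the randomized exponential time hypothesis, every meta-learner needs time $2^{\tilde\Omega(d/M)}$. This holds for any polynomial number of tasks, even if all but a vanishing fraction have the same optimum. Polynomial-time meta-learning therefore saves at most a polylogarithmic factor in the worst case, although constant regret is statistically possible. We instantiate the result for data-driven algorithm design and for linear classification.

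## 1 Introduction

Meta-learning uses experience from earlier tasks to learn later ones from less data. A common approach is to learn the initialization of a within-task algorithm. For convex Lipschitz losses this gives efficient methods whose regret improves with the similarity of the tasks [12, 21]. Balcan, Khodak, Sharma and Talwalkar [7] carried the approach over to the non-convex piecewise-Lipschitz losses that arise in tuning algorithms. They meta-learn the prior of the exponential forecaster. Asymptotically, this replaces the dimension $d$ in its regret by an entropy-like measure $V^2$ of the spread of the task optima.

That guarantee leaves computation open. Its vanishing term is exponential in $d$. Moreover, the optimum of each task comes from an oracle, whose answers also define $V$. A short task has many optima, and it falls to the oracle to find ones that agree across tasks. So a basic question remains: *if each task can be learned efficiently, and the tasks are similar, can their similarity be exploited efficiently?*

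We answer this question, negatively and quantitatively, for losses that vanish on a convex set. Single-task learning is tractable here, so any hardness is due to meta-learning. Consider a domain of quasi-polynomial radius and polynomially many tasks that share $O(\log d)$ optima. Learning each task in isolation gives regret $\tilde O(d)$, and unlimited computation gives $O(1)$. Between these extremes we show, under the randomized exponential time hypothesis (rETH), that the best possible trade-off is

$$(\text{task-averaged regret})\times\log(\text{running time})=\tilde\Theta(d).$$

In particular, no polynomial-time method guarantees regret $d/\log^{12}d$. Assuming only $\mathsf{NP}\not\subseteq\mathsf{BPP}$, none guarantees $d^{1-\epsilon}$ for every constant number of shared optima. These lower bounds cover all randomized meta-learners in the protocol of [7], whether or not they learn an initialization.

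Our algorithm learns a prior over warm starts, each trained on a few earlier tasks. The lower bound turns a formula on $\tilde\Omega(d/M)$ variables into tasks of length $O(M)$. If the formula is satisfiable, a few sparse encodings of a satisfying assignment solve every task. If it is not, every parameter loses half of the rounds in expectation. We study the consequences in two settings.

**Multi-task data-driven algorithm design.** The tight trade-off holds for tuning the costs of a dynamic program so that it returns a reference solution. The $d^{1-\epsilon}$ bound holds even for tuning a greedy rule that chooses between two items.

**Multi-task linear classification.** For halfspaces we obtain the tight trade-off against deterministic meta-learners and the $d^{1-\epsilon}$ bound against randomized ones. Under a lattice assumption we also rule out polylogarithmic regret for arbitrary improper predictors. This answers a question of Deng and Qiao [13].

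### 1.1 Related work

Efficient multi-task algorithms for linear models rely on well-behaved distributions [4, 29] or pay polynomially for the margin [3]. The distribution-free bounds of [2] are statistical. Closest to our work, Deng and Qiao [13] study tasks labeled by $k$ unknown classifiers. They prove NP-hardness of empirical risk minimization and of learning with at most $k$ output classifiers, and they ask whether sample-efficient learning is itself intractable. Bairaktari et al. [3] separate multi-task from attribute-efficient learning using a specially constructed class. Neither work gives a trade-off between time and regret.

Our reduction passes through the problem of satisfying a monotone circuit with few inputs [1]. Published gaps for this problem include subpolynomial factors under worst-case assumptions [15] and polynomial factors under a planted-subgraph conjecture [9]; see also [11, 17]. We need a gap that is tight up to logarithmic factors for every time budget, so we prove one as a tool. It combines Umans's idea of charging for a witness through a disperser [30] with the expanders of Guruswami, Umans and Vadhan [18]. Umans's circuits compute monotone functions but use negations, which would destroy convexity here. We remove them by hashing, a device Marx [24] used in the parameterized setting. Direct algebraic reductions have recently given polynomial gaps for lattice problems as well; see [19] and its references.

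Our algorithm indexes experts by small subsets of the past, as in [8], and weights them by a variant of Soft-Bayes [25]. Our lattice-based result uses the representation of decryption by polynomial thresholds from [14, 22, 28].

## 2 Preliminaries and single-task learning of feasibility losses

This section describes the protocol, a class of losses for which one task is easy, and our notion of similarity. We write $\log$ for the binary logarithm and $[n]=\{1,\dots,n\}$.

### 2.1 Meta-learning setup

As in [7], there are $T$ tasks of $m$ rounds each, with losses $\ell_{t,i}:C\to[0,1]$ fixed in advance. Our domain is $C=[-R,R]^d$. In round $i$ of task $t$ the learner plays $\rho_{t,i}\in C$ and then sees all of $\ell_{t,i}$. Its **task-averaged regret** is

$$\bar{\mathbf R}=\frac1T\sum_{t=1}^T\Big(\sum_{i=1}^m\ell_{t,i}(\rho_{t,i})-\min_{\rho\in C}\sum_{i=1}^m\ell_{t,i}(\rho)\Big).$$

The learner may be randomized and knows $d,R,T,m$. Its running time is counted over all rounds.

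The hypothesis rETH is the randomized form of the hypothesis of [20]. It says that, for some $\delta>0$, no bounded-error algorithm decides 3SAT on $n$ variables in time $O(2^{\delta n})$.

### 2.2 Learning feasibility losses

**Definition 2.1.** A function $\ell:C\to[0,1]$ is a **feasibility loss** for a closed convex set $K\subseteq\mathbb R^d$ if $\ell=0$ on $K\cap C$ and $\ell=1$ at every point whose $\ell_\infty$-distance from $K$ is at least $1$. It is revealed through a description of $K$ that allows membership testing and separation in polynomial time.

Two examples are the **step loss** $\mathbf 1[\rho\notin K]$ and the **ramp loss** $\min\{1,\operatorname{dist}_\infty(\rho,K)\}$. The first is piecewise constant. The second is non-convex and $1$-Lipschitz, so it satisfies the dispersion condition of [6, 7] for every exponent. Unless stated otherwise, our results hold for both.

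Our main instances come from dynamic programming. A **dynamic program** is a circuit of $\min$ and $+$ gates whose leaves are coordinates of $\rho$ or integers. A solution selects one argument at each $\min$ gate. Its cost is affine in $\rho$, and the program computes the least cost. An **instance** consists of a program and a reference solution, and $K$ is the set of $\rho$ for which the reference is optimal. This set is a polyhedron. At any $\rho\notin K$, running the program yields a cheaper solution and hence a separating halfspace.

Call a round a **mistake** if the point played lies outside $K$. We use Vaidya's deterministic polynomial-time cutting-plane method [31]. Given separating halfspaces for a convex subset of $C$ that contains a unit ball, it queries a point of that subset within

$$B=O(d\log(dR))$$

queries. As in [23], this gives an online learner $\mathcal A$. It plays the current query until a mistake occurs, and then answers the query with a separating halfspace. Queries outside $C$ are answered with a face of $C$. Thus *$\mathcal A$ makes at most $B$ mistakes on any sequence whose sets share a cube $\rho+[-1,1]^d\subseteq C$.* On other sequences, if it exceeds its budget, we let it play $0$ from then on.

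### 2.3 Task-similarity

A point $\rho$ **solves** a task if $\rho+[-1,1]^d$ lies in $C$ and in all $m$ of the task's sets.

**Definition 2.2.** A sequence of tasks is **$(k,H)$-similar** if it can be partitioned into at most $k$ groups, of sizes $T_1,T_2,\dots$, such that each group is solved by a single point and

$$\sum_j\frac{T_j}{T}\ln\frac{T}{T_j}\le H.$$

If the oracle of [7] returns these points, then its task-similarity satisfies $V^2\le H$: put mass $T_j/T$ on a small ball around the $j$-th point. Also, the largest group contains at least a $1-H$ fraction of the tasks, since $H\ge\ln(T/\max_jT_j)$.

On a similar sequence every task has optimal loss zero, so regret equals loss. Restarting $\mathcal A$ on each task gives $\bar{\mathbf R}\le B$. When $k=1$, running it without restarts gives $\bar{\mathbf R}\le B/T$. We will see that a vanishing fraction of exceptional tasks removes this efficient gain almost entirely.

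## 3 An algorithm for meta-learning the initialization on a time budget

Suppose we knew the groups. We could keep one copy of $\mathcal A$ per group, and retain its updates only after tasks on which it made more than $M$ mistakes. This happens at most $B/M$ times per group. A good warm start is therefore described by at most $B/M$ earlier tasks. Algorithm 1 runs the exponential forecaster over all such warm starts and meta-learns its prior.

> **Algorithm 1: Meta-learning a prior over warm starts**
>
> **Input:** number of tasks $T$, target $M\ge1$.
>
> Let $\Sigma=\{\sigma\subseteq[T]:|\sigma|\le B/M\}$, $L=1+\lceil\ln|\Sigma|\rceil$, $\eta=L/T$ and $w_1\equiv1$ on $\Sigma$.
>
> For task $t=1,\dots,T$:
> 1. For each $\sigma\in\Sigma$, start a copy $\mathcal A_\sigma$ of $\mathcal A$ and feed it the tasks in $\sigma\cap[t-1]$ in order.
> 2. In each round, sample $\sigma$ with probability proportional to $w_t(\sigma)2^{-e(\sigma)}$, where $e(\sigma)$ counts the mistakes of $\mathcal A_\sigma$ so far in task $t$. Play the point of $\mathcal A_\sigma$, then feed the loss to every copy.
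> 3. Let $e_t(\sigma)$ be the final counts and $Z_t=\sum_\sigma w_t(\sigma)2^{-e_t(\sigma)}/\sum_\sigma w_t(\sigma)$. Round $Z_t$ up to a power of two, $\tilde Z_t$.
> 4. Set $w_{t+1}(\sigma)=w_t(\sigma)\big(1+\eta\,2^{-e_t(\sigma)}/\tilde Z_t\big)$.

**Theorem 3.1.** *Algorithm 1 runs in time $(T+1)^{B/M}$ times a polynomial in the input length. On every $(k,H)$-similar sequence,*

$$\mathbb E\,\bar{\mathbf R}\le 2H+2M+4+O\Big(\frac{kB\log(T+1)}{T}\Big).$$

*Proof.* We have $|\Sigma|\le(T+1)^{B/M}$, and the rounding keeps all weights of polynomial bit-length. This gives the running time.

A round with mistake probability $p$ multiplies the total sampling weight by $1-p/2\le e^{-p/2}$. Hence the expected loss on task $t$ is at most $2\ln(1/Z_t)$.

Step 4 multiplies $\sum_\sigma w_t(\sigma)$ by $1+\eta Z_t/\tilde Z_t\le e^\eta$. So every $\sigma$ satisfies

$$\ln w_{T+1}(\sigma)\le\ln|\Sigma|+\eta T\le2L.\tag{1}$$

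Fix a group $G$ of size $T_j$ and build a set $\sigma$ by scanning $G$ in order. Add task $t$ if $\mathcal A$, trained on the tasks added so far, makes more than $M$ mistakes on it. The added tasks share a solving point, so together they cause at most $B$ mistakes. Therefore $\sigma\in\Sigma$ and

$$\sum_{t\in G}e_t(\sigma)\le MT_j+B.\tag{2}$$

Let $x_t=2^{-e_t(\sigma)}/\tilde Z_t$, and let $g$ be the geometric mean of $x_t$ over $G$. The function $v\mapsto\ln(1+\eta e^v)$ is convex, and every factor in Step 4 is at least one. By (1),

$$T_j\ln(1+\eta g)\le\sum_{t\in G}\ln(1+\eta x_t)\le2L.$$

With $u=2L/T_j$ this gives $g\le(e^u-1)/\eta\le ue^u/\eta=(2T/T_j)e^u$. Consequently

$$\sum_{t\in G}\ln x_t\le T_j\ln(2T/T_j)+2L.\tag{3}$$

Since $\tilde Z_t\le2Z_t$, we have $\ln(1/Z_t)\le\ln x_t+(e_t(\sigma)+1)\ln2$. Summing (2) and (3) over the groups yields

$$\sum_{t=1}^T\ln\frac1{Z_t}\le TH+T(M+2)\ln2+k(2L+B\ln2).$$

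Multiply by $2/T$ and use $L\le B\ln(T+1)+2$. ∎

With $M=1$, constant entropy gives constant regret after $\tilde O(kB)$ tasks. The algorithm needs to know neither $k$ nor $H$, and it uses no oracle for task optima. Its running time is the only remaining obstacle.

## 4 A matching lower bound

We first convert a formula into a monotone circuit that is satisfied either by very few inputs or only by most of them. We then convert the circuit into a sequence of tasks.

### 4.1 From formulas to monotone circuits

A monotone circuit has AND and OR gates of fan-in two, and its leaves are inputs or constants. A set $S$ of inputs **satisfies** it if the output is true when exactly the inputs in $S$ are true.

**Lemma 4.1.** *There are a constant $c$ and a randomized algorithm with the following property. Given a 3CNF $\varphi$ on $n$ variables and an integer $d\ge\max\{n,c\}$, it outputs in time $d^c$ a monotone circuit with $d$ inputs, at most $d^c$ nodes and depth at most $c\log^2d$, such that:*

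1. *If $\varphi$ is satisfiable, some set of at most $cn\log^7d$ inputs satisfies the circuit.*
2. *Otherwise, with probability at least $1-2^{-d}$, no set of at most $d/2$ inputs satisfies it.*

The proof is in Appendix A.2. The circuit searches for a satisfying assignment by merging partial assignments along a binary tree. A partial assignment survives only if certain inputs associated with it are true. When at most half of the inputs are true, only polynomially many survive, and they fit in a hash table. Collisions can make the search accept wrongly but never reject wrongly. Taking the AND over all hash functions in a small family removes this error.

For our purposes it is essential that the small set has size nearly linear in $n$ for *every* $d$.

### 4.2 From circuits to similar tasks

We will generate tasks at random together with points $\rho^{(1)},\dots,\rho^{(k)}$. Let $j_t$ be the least $j$ such that $\rho^{(j)}$ solves task $t$, or $k+1$ if there is none.

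**Lemma 4.2.** *Let $d$ be large and $0<\theta\le\min\{(20T)^{-1/k},\log^{-2}d\}$. Suppose $\Pr[j_t>j]\le\theta^j$ for all $t$ and all $j\le k$. Then the sequence is $(k,1/\log d)$-similar with probability at least $0.9$.*

*Proof.* Some task has $j_t=k+1$ with probability at most $T\theta^k\le1/20$. The empirical entropy of the $j_t$ is at most their cross-entropy with a geometric distribution, namely

$$\frac1T\sum_t\Big(\ln\frac1{1-\theta}+(j_t-1)\ln\frac1\theta\Big).$$

Since $\mathbb E[j_t-1]\le2\theta$, this has expectation at most $2\theta\ln(e/\theta)$. By Markov's inequality it exceeds $40\theta\ln(e/\theta)$ with probability at most $1/20$. For large $d$, that threshold is below $1/\log d$. ∎

**Theorem 4.1.** *There is a constant $c_0$ such that the following holds for all large $d$ and $R=2^{\lceil c_0\log^2d\rceil}$. Let $T\ge d$ and $k,m,n\ge1$ satisfy*

$$n\le\frac{\theta d}{c_0\,km\log^7d},\qquad\text{where }\theta=\min\{(20T)^{-1/k},\log^{-2}d\}.$$

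*Suppose a meta-learner runs in time $\tau$ and has $\mathbb E\,\bar{\mathbf R}\le m/10$ on every $(k,1/\log d)$-similar sequence of dynamic programming instances of size at most $d^{c_0}$. Then it can be used to decide 3SAT on $n$ variables, with bounded error, in time $\operatorname{poly}(\tau,T,d)$.*

*Proof.* **The tasks.** Apply Lemma 4.1 to $\varphi$ with $d'=\lfloor d/k\rfloor$ inputs. The hypothesis ensures that $d'\ge\max\{n,d/(2k)\}$ and that $d'\to\infty$ with $d$. Place $k$ copies of the circuit on disjoint blocks of coordinates, and let $\Gamma$ be their OR. Its depth is $D=O(\log^2d)$. Put $\Lambda=2^{D+3}$. For $c_0$ large enough, $\Lambda+2\le R$.

Turn $\Gamma$ into a dynamic program $\Phi(\rho)$. Replace AND by $\min$, OR by $+$, input $x$ by $\rho_x$, false by $0$, and true by $\Lambda$. Note that $\Phi$ is nondecreasing in each coordinate.

In every round, independently draw a uniform coordinate $x_j$ from each block $j\in[k]$. Present the program

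$$\min\{\Lambda,\Phi(\rho)\}+\sum_{j=1}^k\min\{\rho_{x_j},2\},$$

whose reference solution selects the first argument of each displayed minimum. The corresponding set is

$$K=\{\rho:\ \Phi(\rho)\ge\Lambda\ \text{ and }\ \rho_{x_j}\le2\text{ for all }j\}.$$

Call the round **lost** if the point $\rho$ played has $\Phi(\rho+\mathbf 1)<\Lambda$, or $\rho_{x_j}\ge3$ for some $j$. This can be checked efficiently. It implies that $\rho$ is at distance at least $1$ from $K$, so the loss is $1$.

We run the meta-learner on these tasks. We accept $\varphi$ if it finishes within time $\tau$ having lost fewer than $Tm/3$ rounds.

**Satisfiable formulas.** Block $j$ contains a set $S_j$ of size at most $cn\log^7d$ that satisfies $\Gamma$. Let $\rho^{(j)}$ equal $\Lambda+1$ on $S_j$ and $1$ elsewhere.

Consider any point of the cube $\rho^{(j)}+[-1,1]^d\subseteq C$. Every node of $\Phi$ is nonnegative there. By induction, every node that is true under $S_j$ has value at least $\Lambda$. Coordinates outside $S_j$ are at most $2$. So $\rho^{(j)}$ solves a task unless $x_j\in S_j$ in one of its rounds.

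This event has probability at most $m|S_j|/d'\le\theta$ when $c_0\ge2c$, and it is independent across $j$. By Lemma 4.2 the sequence is $(k,1/\log d)$-similar with probability at least $0.9$. On such a sequence the expected number of lost rounds is at most $Tm/10$. By Markov's inequality we accept with probability at least $0.9\cdot0.7$.

**Unsatisfiable formulas.** Assume that the conclusion of Lemma 4.1(2) holds. Let $\rho$ be any point with $\Phi(\rho+\mathbf 1)\ge\Lambda$, and put $S=\{x:\rho_x\ge3\}$.

We claim that a node of height $h$ that is false under $S$ has value at most $4\cdot2^h$ at $\rho+\mathbf 1$. This holds at the leaves. A false AND gate has a false child and takes a minimum. A false OR gate adds two false children. The claim follows by induction.

Since $4\cdot2^D<\Lambda$, the output is true. Thus $S$ satisfies one of the copies and contains more than half of its block.

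The coordinates $x_j$ are independent of the point played. So, whatever the history, each round is lost with probability at least $1/2$. The number of lost rounds stochastically dominates $\mathrm{Bin}(Tm,1/2)$. By Hoeffding's inequality we accept with probability at most $2^{-d'}+e^{-Tm/18}\le0.1$. ∎

### 4.3 Putting the two together

**Theorem 4.2 (main).** *Fix an integer $a\ge1$. Consider $T=d^a$ tasks made of polynomial-size dynamic programming instances, with $R$ as in Theorem 4.1.*

1. *Assume rETH. Let $M=M(d)$ be a nondecreasing integer function, computable in time $\operatorname{poly}(d)$, with $1\le M\le d/\log^{12}d$ for large $d$. Let $m=10M$ and $k=\lceil\log20T\rceil$. No meta-learner with running time*
$$2^{o(d/(M\log^{10}d))}$$
*has $\mathbb E\,\bar{\mathbf R}\le M$ on all $(k,1/\log d)$-similar sequences.*
2. *If $a\ge2$, $M\ge10$ and $d$ is large, Algorithm 1 achieves $\mathbb E\,\bar{\mathbf R}\le M$ on the same sequences in time*
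$$2^{O(d\log^3d/M)}.$$
3. *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $\epsilon\in(0,1)$, $m=10\lceil d^{1-\epsilon}\rceil$ and $k=\lceil3a/\epsilon\rceil$. No polynomial-time meta-learner has $\mathbb E\,\bar{\mathbf R}\le d^{1-\epsilon}$ on all $(k,1/\log d)$-similar sequences.*

*Proof.* (1) For large $d$ we have $\theta=\log^{-2}d$ and $k\le(a+1)\log d$. So Theorem 4.1 applies whenever

$$n\le\nu(d):=\frac{d}{10c_0(a+1)M(d)\log^{10}d}.$$

Now $\nu(d)=\Omega(\log^2d)$, and $\nu(d)\le2\nu(d-1)$ because $M$ is nondecreasing. Given a large $n$, choose the least $d\ge2$ with $\nu(d)\ge n$. Then $\nu(d)\le2n$ and $d=2^{O(\sqrt n)}$. Theorem 4.1 decides 3SAT in time $2^{o(n)}$, contradicting rETH.

(2) Here $B=O(d\log^2d)$. Apply Theorem 3.1 with target $M/4$. The regret is at most $M/2+4+o(1)$.

(3) For large $d$ we have $\theta\ge d^{-\epsilon/3}/20$. So Theorem 4.1 applies with $d=\lceil n^{2/\epsilon}\rceil$ and runs in polynomial time. ∎

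Taking $M=\lfloor d/\log^{12}d\rfloor$ shows that polynomial time cannot improve the single-task bound $O(d\log^2d)$ by more than a polylogarithmic factor. Because $a$ is arbitrary, part 3 also excludes every polynomial-time guarantee of the form

$$f(k,H)\Big(d^{1-\epsilon}\operatorname{polylog}(R,m,T)+\frac{\operatorname{poly}(d,m,\log R)}{T^{\Omega(1)}}\Big)$$

with $f$ nondecreasing.

The hard tasks are i.i.d., and an exact optimum of each can be found in polynomial time. What is hard is finding optima that reveal their similarity.

## 5 Meta-learning for data-driven algorithm design and classification

### 5.1 Instantiations for tuning combinatorial algorithms

**Dynamic programming.** Tuning the costs of a dynamic program against reference solutions is a standard problem in data-driven design [5]. Theorem 4.2 applies directly to general dynamic programs. The step loss records whether the reference solution fails to be optimal.

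**Greedy selection.** The greedy knapsack heuristics of [7, 16] rank items by a score whose logarithm is affine in the parameter. With $d$ attributes per item, this logarithm takes the form $b+\langle v,\rho\rangle$. Suppose there are two items and room for only one. Then the parameters that select the better item form a halfspace $K$, and the normalized lost value is the step loss. This is also the 0-1 loss of a linear classifier.

**Theorem 5.1.** *Suppose every set $K$ is a single halfspace, $T=d^a$ for a fixed integer $a\ge1$, and $\log R=O(\log^2d)$.*

1. *Theorem 4.2(1) holds for deterministic meta-learners with the step loss.*
2. *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\epsilon\in(0,1)$ and $k=\lceil5a/\epsilon\rceil$. No randomized polynomial-time meta-learner has $\mathbb E\,\bar{\mathbf R}\le d^{1-\epsilon}$ on all $(k,1/\log d)$-similar sequences with $m\le d^2$.*

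The first part replaces each instance by a separating halfspace. The second gives every gate of the circuit its own parameter. Both are proved in Appendix A.3.

### 5.2 Predicting after seeing the example

In classification, a learner may look at an example and then predict its label by any rule. For such improper learners we use the subexponential hardness of learning with errors (LWE) [26].

Let $q$ be the least prime above $n^3$, and let $s\in\mathbb Z_q^n$ be uniform. An LWE sample is $(v,\langle v,s\rangle+e\bmod q)$, where $v$ is uniform and $e$ is a discrete Gaussian of width $n$. The assumption is that, for every $\zeta>0$, algorithms running in time $2^{n^{1-\zeta}}$ distinguish such samples from uniform ones with advantage only $o(1)$.

**Theorem 5.2.** *Assume subexponential LWE. Fix $\epsilon\in(0,1/2)$ and an integer $a\ge1$. Consider $T=d^a$ tasks, each with $m=\lceil2^{\log^{1-\epsilon}d}\rceil$ examples in $\mathbb Z^d$. Suppose every task is labeled perfectly by one of $k\le\log^\epsilon d$ halfspaces, and all features and weights are integers of magnitude $\operatorname{poly}(d)$. No polynomial-time predictor guarantees at most $m/4$ expected mistakes per task on average.*

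The proof, in Appendix A.4, also covers the collaborative PAC model of [13]. There, $O(kd\log T+T\log T)$ samples suffice for constant accuracy and confidence. We show that no polynomial-time algorithm attains this bound for halfspaces, whatever hypotheses it outputs.

## 6 Conclusion

For feasibility losses, similar tasks can be meta-learned from little data, but reaching regret $M$ costs time $2^{\tilde\Theta(d/M)}$ under rETH. Neither dispersion, nor nearly identical task optima, nor an efficient single-task learner removes this cost. Efficient guarantees for non-convex meta-learning must therefore use further structure.

Three questions remain open. In our lower bounds the number of shared optima grows with the exponent of $T$, so a fixed number, such as $k=2$, is not covered. For single halfspaces and randomized learners we have the $d^{1-\epsilon}$ bound but not the whole trade-off. For improper predictors our bound is superpolylogarithmic but not polynomial.

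## A Proofs

### A.1 Charging for strings

The first lemma is the expansion argument of [18], in its linear form over characteristic two [10]. We include the short proof.

**Lemma A.1.** *Let $n,r\ge1$, let $h\ge2$ be a power of two, and let $q$ be the least power of two with $q\ge nhr$. In time $\operatorname{poly}(q)$ one can construct $q$ $\mathbb F_2$-linear maps $g_y:\mathbb F_2^n\to\mathbb F_q^r$ with the following property. Every set $P$ with $|P|\ge h^r$ satisfies*

$$|\{g_y(f):f\in P,\ y\in\mathbb F_q\}|\ge h^r.$$

*Proof.* View $f\in\mathbb F_2^n$ as a polynomial of degree less than $n$. Find an irreducible $E\in\mathbb F_q[X]$ of degree $n$, which takes deterministic polynomial time in characteristic two [27]. Define

$$f_i=f^{h^i}\bmod E,\qquad g_y(f)=(f_0(y),\dots,f_{r-1}(y)).$$

These maps are $\mathbb F_2$-linear because $h$ is a power of two.

Suppose $P$ has fewer than $h^r$ images. Then some nonzero $Q\in\mathbb F_q[Y_0,\dots,Y_{r-1}]$, of degree less than $h$ in each variable, vanishes on all of them. For $f\in P$, the polynomial $Q(f_0(X),\dots,f_{r-1}(X))$ has degree less than $nhr\le q$ and vanishes on $\mathbb F_q$. It is therefore zero.

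Reducing modulo $E$ shows that $f$ is a root of $Q(Z,Z^h,\dots,Z^{h^{r-1}})$ in the field $\mathbb F_q[X]/(E)$. This polynomial is nonzero, by uniqueness of base-$h$ expansions, and has degree less than $h^r$. Hence $|P|<h^r$. ∎

**Lemma A.2.** *For large $d$, one can construct in randomized time $\operatorname{poly}(d)$ a map $N$ from binary strings of length between $1$ and $d$ to subsets of $[d]$, such that:*

1. *A string $z$ of length $n$ has $|N(z)|=O(n\log^6d)$.*
2. *For each length, the condition $N(z)\subseteq S$ is computed by a monotone circuit of size $\operatorname{poly}(d)$ and depth $O(\log d)$. Its inputs are the indicator of $S$ and the literals $z_j,\neg z_j$.*
3. *With probability at least $1-2^{-d}$, the following holds for every length and every $S$ with $|S|\le d/2$: fewer than $d^2$ strings $z$ of that length have $N(z)\subseteq S$.*

*Proof.* Let $\kappa=\lceil\log\log d\rceil$, $r=\lceil(\log d)/\kappa\rceil$ and $U=2^{\kappa r}$. Then $d\le U\le d^2$.

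For strings of length $n$, apply Lemma A.1 with $h=2$ and $\kappa r$ output symbols. This gives $O(n\log d)$ maps with outputs of $O(\log^2d)$ bits. To those outputs apply Lemma A.1 again, with $h=2^\kappa$ and $r$ output symbols. This gives $O(\log^4d)$ maps with outputs of $O(r\log\log d)=O(\log d)$ bits.

Let $\mathcal G_n$ be the family of all compositions, with outputs padded to a length $\lambda=O(\log d)$ that does not depend on $n$. It consists of $O(n\log^5d)$ linear maps. Under it, any $U$ strings have at least $U\ge d$ images in total.

For each $v\in\{0,1\}^\lambda$, let $J(v)$ consist of $\lambda+2$ independent uniform elements of $[d]$. Define

$$N(z)=\bigcup_{g\in\mathcal G_n}J(g(z)).$$

Part 1 is immediate.

For part 2, the condition is

$$\bigwedge_{g\in\mathcal G_n}\ \bigvee_{v\in\{0,1\}^\lambda}\Big([g(z)=v]\wedge\bigwedge_{x\in J(v)}[x\in S]\Big).$$

Each $[g(z)=v]$ is a conjunction of $\lambda$ parity conditions, so it has a circuit of depth $O(\log d)$. De Morgan's laws move all its negations onto the variables $z_j$.

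For part 3, consider the event that some $d$ distinct strings $v$ have all their sets $J(v)$ inside a common $S$ with $|S|\le d/2$. By a union bound its probability is at most

$$2^{\lambda d}\cdot2^d\cdot2^{-(\lambda+2)d}=2^{-d}.$$

Outside this event, fewer than $U$ strings of any one length can have $N(z)\subseteq S$. ∎

### A.2 Proof of Lemma 4.1

Take $N$ from Lemma A.2. Split $[n]$ recursively into halves. This gives a tree of fewer than $2n$ intervals with $O(\log d)$ levels. Write $I',I''$ for the children of an internal interval $I$.

Fix a prime $p$ with $2d^{10}<p\le4d^{10}$. For $\alpha\in\mathbb F_p$ and $z\in\{0,1\}^I$, define the address

$$F_\alpha(z)=\sum_{j\in I}z_j\alpha^j\in\mathbb F_p.$$

Addresses add when strings on $I'$ and $I''$ are concatenated.

**The circuit.** Fix $\alpha$. For every interval $I$ and address $u\in\mathbb F_p$, we build gates $W_I(u,j,b)$ for $j\in I$ and $b\in\{0,1\}$, and a gate $A_I(u)$. Informally, $W_I(u,j,b)$ says that the string stored at $u$ has $z_j=b$, and $A_I(u)$ says that this string survives.

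At a leaf $I=\{j\}$, let $W_I(u,j,b)$ be the constant $[u=b\alpha^j]$. At an internal interval, for $j\in I'$, let

$$W_I(u,j,b)=\bigvee_{u'+u''=u}\big(A_{I'}(u')\wedge A_{I''}(u'')\wedge W_{I'}(u',j,b)\big).$$

For $j\in I''$, use $W_{I''}(u'',j,b)$ as the last term instead.

Let $A_I(u)$ be the AND of the following:

- $W_I(u,j,0)\vee W_I(u,j,1)$ for the first $j\in I$;
- the circuit for $N(z)\subseteq S$ from Lemma A.2(2), with $W_I(u,j,1)$ in place of $z_j$ and $W_I(u,j,0)$ in place of $\neg z_j$;
- if $I=[n]$, the formula $\varphi$ with the same substitution.

The output is

$$\bigwedge_{\alpha\in\mathbb F_p}\ \bigvee_{u\in\mathbb F_p}A_{[n]}(u),$$

where each $\alpha$ has its own gates.

This circuit is monotone, and its only inputs are the $d$ bits of the indicator of $S$. After deleting repeated clauses, $\varphi$ has $O(n^3)$ clauses, so the size is $\operatorname{poly}(d)$. Each level of the tree adds depth $O(\log d)$, for a total of $O(\log^2d)$.

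**Completeness.** Let $z$ satisfy $\varphi$, write $z_I$ for its restriction to $I$, and put $S=\bigcup_IN(z_I)$. Then

$$|S|=O\Big(\sum_I|I|\log^6d\Big)=O(n\log^7d).$$

Fix any $\alpha$. We show by induction up the tree that, at $u=F_\alpha(z_I)$, the gate $A_I(u)$ and all the gates $W_I(u,j,z_j)$ are true.

For the gates $W_I$, this holds by definition at a leaf. At an internal interval it follows by taking $u'=F_\alpha(z_{I'})$ and $u''=F_\alpha(z_{I''})$.

The conditions defining $A_I(u)$ hold when the gates $W_I(u,\cdot,\cdot)$ encode exactly $z_I$. By monotonicity they still hold if more of these gates are true. This completes the induction, and so the output is true.

**Soundness.** Assume the event in Lemma A.2(3), and let $|S|\le d/2$. Define

$$P_I=\{z\in\{0,1\}^I:N(z)\subseteq S\},$$

so that $|P_I|<d^2$. Let $Q_I=\{0,1\}^I$ at a leaf and $Q_I=P_{I'}\times P_{I''}$ otherwise. Then $|Q_I|\le d^4$.

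Two distinct strings on the same interval share an address for at most $n$ values of $\alpha$. So at most $2n\cdot d^8\cdot n<p$ values of $\alpha$ cause a collision within some $Q_I$. Fix an $\alpha$ that causes none. We prove the following for all $I$ and $u$.

> **(a)** Either all gates $W_I(u,\cdot,\cdot)$ are false, or there is $z\in Q_I$ with $F_\alpha(z)=u$ and $W_I(u,j,b)=[z_j=b]$ for all $j,b$.
>
> **(b)** If $A_I(u)$ is true, then the second case of (a) holds with $z\in P_I$. If moreover $I=[n]$, then $z$ satisfies $\varphi$.

Statement (a) implies (b) for the same interval. The first condition in $A_I(u)$ excludes the all-false case. The other conditions are then evaluated on the exact literals of $z$.

At a leaf, (a) holds because the two strings have different addresses.

At an internal interval, assume (b) for the children. Consider a pair with $u'+u''=u$ for which $A_{I'}(u')$ and $A_{I''}(u'')$ are both true. It determines a string in $P_{I'}\times P_{I''}=Q_I$ with address $u$. Different pairs determine different strings, so there is at most one such pair. If there is none, all gates $W_I(u,\cdot,\cdot)$ are false. If there is one, they copy the exact encodings of its two halves. This proves (a).

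If $S$ satisfies the circuit, then some $A_{[n]}(u)$ is true for this $\alpha$. By (b), $\varphi$ is satisfiable. ∎

### A.3 Proof of Theorem 5.1

**Part 1.** We convert a deterministic meta-learner for halfspaces into one for dynamic programming instances. Play its point $\rho$. If $\rho\notin K$, give it a halfspace that contains $K$ and excludes $\rho$. Otherwise give it a halfspace containing $C$.

The step losses suffered in the two sequences are equal. Any point that solves an original task also solves the new one, so similarity is preserved. Since the learner is deterministic, its guarantee applies to the sequence produced. Theorem 4.2(1) gives the claim.

**Part 2.** Let $\delta=\epsilon/5$, and let $\varphi$ be a 3CNF on $n$ variables, with $n$ large.

*The circuit.* Apply Lemma 4.1 with $d_0=n^{\lceil2/\delta\rceil}$ inputs to obtain $\Gamma_1$. Note that $cn\log^7d_0\le d_0^\delta$. Obtain $\Gamma_{i+1}$ by replacing each input of $\Gamma_i$ with a fresh copy of $\Gamma_1$. The copies have disjoint inputs, so the least size of a satisfying set for $\Gamma_r$ is the $r$-th power of that for $\Gamma_1$.

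Take $r=\lceil2c/\delta\rceil$, and let $\Gamma$ be the OR of $k$ disjoint copies of $\Gamma_r$. Let $d$ be its total number of nodes. Then $d_0^r\le d\le2kd_0^{r+c}$, and its depth is $D=O(\log^2d)$. There are two cases.

- If $\varphi$ is satisfiable, $\Gamma$ has disjoint satisfying sets $S_1,\dots,S_k$, each of size at most $d^\delta$.
- Otherwise, with probability $1-o(1)$, every satisfying set has size at least $(d_0/2)^r\ge d^{1-\delta}$. Here we used $(r+c)(1-\delta)<r$.

*The tasks.* Use one parameter $\rho_g$ for each node $g$. Put $\Lambda=6\cdot3^D+6$ and $R=\Lambda+1$. The **gate forms** are the following affine functions:

- $\rho_g-\rho_u$ and $\rho_g-\rho_v$, if $g=u\wedge v$;
- $\rho_g-\rho_u-\rho_v$, if $g=u\vee v$;
- $\rho_g$, if $g$ is the constant false;
- $\Lambda-\rho_g$, if $g$ is the output.

There are at most $2d$ of them. The **input forms** are $\rho_x$ for the inputs $x$.

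In each round draw a form $\phi$ independently. Each input form has probability $1/(2d^2)$. The remaining probability is split evenly among the gate forms, so each has probability at least $1/(4d)$. Present $K=\{\phi\le3\}$, and let $m=\lfloor d^{2-3\delta}\rfloor$.

Every form has gradient of $\ell_1$-norm at most $3$. Thus $\phi(\rho)\le0$ implies $\rho+[-1,1]^d\subseteq K$, while $\phi(\rho)\ge6$ implies loss $1$. Call the round lost in the second case. Accept if the learner stays within its time bound and loses fewer than $Td^{1-4\delta}/10$ rounds.

*Satisfiable formulas.* Let $\rho^{(j)}$ equal $\Lambda$ on the nodes that are true under $S_j$, and $0$ elsewhere. Every form is nonpositive at $\rho^{(j)}$, except the input forms of $S_j$.

The sets $S_j$ are disjoint. So $j_t>j$ requires $j$ distinct rounds that hit $S_1,\dots,S_j$ respectively. This has probability at most $(md^{\delta-2})^j\le\theta^j$, where $\theta=d^{-2\delta}$. Since $k\ge a/\delta$, Lemma 4.2 applies for large $d$.

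On a similar sequence the expected number of lost rounds is at most $Td^{1-5\delta}$. By Markov's inequality we accept with probability at least $0.9-o(1)$.

*Unsatisfiable formulas.* Fix any $\rho$. If some gate form is at least $6$ at $\rho$, the round is lost with probability at least $1/(4d)$.

Otherwise let $S$ be the set of inputs $x$ with $\rho_x\ge6$. A node $g$ of height $h$ that is false under $S$ has $\rho_g<6\cdot3^h$. This holds at the leaves, and the inductive step uses $6+2\cdot6\cdot3^{h-1}\le6\cdot3^h$. The output has value above $\Lambda-6=6\cdot3^D$, so $S$ satisfies $\Gamma$. Hence $|S|\ge d^{1-\delta}$, and the round is lost with probability at least $d^{-1-\delta}/2$.

In both cases the probability is at least $d^{-1-\delta}/4$, whatever the history. So the number of lost rounds dominates a binomial variable with mean at least $Td^{1-4\delta}/5$. By a Chernoff bound we accept with probability $o(1)$.

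The whole procedure runs in polynomial time, which would put 3SAT in $\mathsf{BPP}$. ∎

### A.4 Proof of Theorem 5.2

Let $\zeta=\epsilon/3$, $D=\lceil n^{1-\zeta}\rceil$ and $k=\lceil n^{2\zeta}\rceil$.

**Encoding one bit.** Given a sample $(v,b)$ and a bit $y$, let $u\in\{0,\dots,q-1\}$ be $b+y\lfloor q/2\rfloor\bmod q$. Let $\psi(v,u)$ list all monomials of degree at most $4D+6$ in $u$ and the $nq$ indicators $\mathbf 1[v_i=\beta]$, for $\beta\in\mathbb Z_q$. Its dimension is $d_0=2^{\Theta(D\log n)}$.

Write $[\cdot]_q$ for the residue in $(-q/2,q/2)$, and define

$$\xi=u-\sum_i[v_is_i]_q,\qquad P(\xi)=\pm\prod_{j\text{ odd},\ |j|\le4D+5}(4\xi-jq),$$

with the sign chosen so that $P(0)>0$. The number $\xi$ is an integer linear function of $u$ and the indicators. Hence $P(\xi)=\langle w,\psi(v,u)\rangle$ for an integer vector $w$ that depends only on $s$. The entries of $w$ and $\psi$ have magnitude $2^{O(D\log n)}=\operatorname{poly}(d_0)$.

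For an LWE sample, $\xi\equiv e+y\lfloor q/2\rfloor\pmod q$. The sign of $P$ alternates at its roots $jq/4$. So $P(\xi)$ has sign $(-1)^y$ provided that

$$|e|\le q/8\qquad\text{and}\qquad\Big|\sum_i[v_is_i]_q\Big|\le qD.$$

The first condition holds for all the samples we use with probability $1-o(1)$. For fixed $s$, the terms $[v_is_i]_q$ are independent, have mean zero, and lie in an interval of length $q$. By Hoeffding's inequality the second condition fails with probability at most $2e^{-2D^2/n}\le2e^{-2n^{1-2\zeta}}$.

**The tasks.** To make an example, draw a uniform bit $y$, encode it with $k$ fresh samples, and concatenate the encodings. Its label is $(-1)^y$, and the dimension is $d=kd_0$. For large $n$ we have $k\le\log^\epsilon d$ and $m\le\frac12e^{n^{1-2\zeta}}$.

Let $w^{(j)}$ equal $w$ on block $j$ and zero elsewhere. Within a task, the second condition fails somewhere in block $j$ with probability at most $e^{-n^{1-2\zeta}}$. These events are independent across $j$, so all $k$ occur with probability at most $e^{-n}$. Since $T=2^{o(n)}$, with probability $1-o(1)$ every task is labeled perfectly by some $w^{(j)}$.

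**The distinguisher.** Run the predictor, and accept if it makes fewer than $0.4\,Tm$ mistakes within its time bound. On LWE samples, Markov's inequality gives acceptance probability at least $3/8-o(1)$. On uniform samples the labels are uniform and independent of all the examples, so the acceptance probability is $o(1)$. The running time is $\operatorname{poly}(d)\le2^{n^{1-\zeta/2}}$, contradicting the assumption.

**The PAC model.** Take $T=d^2$, and let the $t$-th distribution be uniform on the examples of task $t$. Suppose a polynomial-time learner draws at most $Tm/20$ samples in expectation and, with probability $0.9$, reaches error at most $0.1$ on every distribution. Accept if it reaches this error within its time bound using at most $Tm/2$ samples.

On LWE samples we accept with probability at least $0.8-o(1)$. On uniform samples, a learner within the sample budget leaves at least half of the labels unseen. Its average error is then at least $1/4-o(1)$ with probability $1-o(1)$, so we accept with probability $o(1)$. This again contradicts the assumption. Finally, $kd\log T+T\log T=o(Tm)$, so the statistical bound of [13] cannot be attained in polynomial time. ∎
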